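\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\jbdp}{\textsc{jbdp}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\quad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\err}{err}
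\DeclareMathOperator{\opt}{opt}

\begin{document}

\title{Joint Block Diagonalization of Cumulant Matrices\\ Is Graph Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independent subspace analysis is often carried out in two stages: compute a set of directions without knowing the block structure, then cluster them. This procedure rests on a conjecture. We prove a version of it that holds for all data, up to an absolute constant. Let $\cC$ consist of the $p\times p$ slices of symmetric tensors of order at least three, such as cumulants. We construct, in polynomial time, one weighted graph whose vertices form a tight frame of $\R^p$. Every approximate orthogonal joint block diagonalization of $\cC$ is close to a partition of this graph, and conversely. Block sizes are preserved, and costs grow by at most an absolute factor. No model, uniqueness condition, spectral gap or noise bound is assumed. We deduce an $O(\log p)$-approximation for the least squares problem with any fixed number of blocks of prescribed sizes, an $O(\sqrt{\log p})$-approximation for the best blind split, and a dimension-free higher-order Cheeger inequality that counts the blocks. The same theorem shows that a consistency test with a third player makes an entangled strategy classical at only a constant-factor loss.
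\end{abstract}

\section{Introduction}

The joint block diagonalization problem (\jbdp) asks for one change of basis that splits several matrices into diagonal blocks. It is the algebraic core of independent subspace analysis (ISA)~\cite{cardoso,theis}. Cai and Li~\cite{caili} study when the blocks can be identified if the data are a small perturbation of a set with a unique exact solution. Measured data need not be of this kind. They may admit many competing approximate decompositions, none of them accurate enough for perturbation theory. In this paper we describe all approximate decompositions at once for the matrix sets that come from higher-order statistics. We first state the problem and then explain its role in ISA.

\subsection{Problem Statement}

Let $\cC=\{C_i\}_{i=1}^m$ be real symmetric $p\times p$ matrices, $p\ge2$, and put $R=(\sum_iC_i^2)^{1/2}$. We assume throughout that $R$ is nonsingular, that is, the common null space has been removed as in~\cite[Section 2.1]{caili}. For symmetric $X,Y$, set
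\[
\beta(X,Y)=\sum_i\tr(XC_iYC_i),\qquad \vol(X)=\beta(X,I),\qquad \cut(X)=\beta(X,I-X).
\]

\begin{definition}
Let $\tau_p=(p_1,\dots,p_\ell)$ be a partition of $p$. A \emph{$\tau_p$-decomposition} is a tuple $\bP=(P_1,\dots,P_\ell)$ of mutually orthogonal projections with $\rank P_j=p_j$. Its \emph{residual} is
\[
\off(\bP)=\sum_j\cut(P_j)=\sum_i\Big\|C_i-\sum_jP_jC_iP_j\Big\|_F^2 .
\]
\end{definition}

This is the usual sum of squares of the off-diagonal blocks in an orthonormal basis adapted to $\bP$.

\begin{definition}
The set $\cC$ is of \emph{cumulant type} if it consists of all slices $T_s(\cdot,\cdot,e_c)$, $1\le c\le p$, of finitely many symmetric trilinear forms $T_s$ on $\R^p$.
\end{definition}

\head{The Least Squares JBDP} Given $\tau_p$, minimize $\off(\bP)$ over all $\tau_p$-decompositions. The minimum is denoted by $\opt(\tau_p)$.

\head{The Approximate Blind JBDP} With no sizes given, find many blocks, each weakly coupled to its complement. For $1\le\ell\le p$, the best attainable coupling is
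\[
\phi_\ell(\cC)=\min_{P_1,\dots,P_\ell}\ \max_j\frac{\cut(P_j)}{\vol(P_j)}\in[0,1],
\]
where the $P_j$ are nonzero mutually orthogonal projections, not necessarily summing to $I$.

\head{The Separation Problem} Can one compute a single finite set of vectors such that every good decomposition, for every $\tau_p$, is obtained by clustering those vectors?

\subsection{ISA via Cumulants: A Case Study}

In ISA one observes $\mathbf x=A\mathbf s$, where $A$ has full column rank and $\mathbf s\in\R^p$ consists of independent groups. After whitening we have a vector $\mathbf z\in\R^p$ whose independent subspaces are orthogonal, whatever $A$ was. Fix $q\ge3$ and let $\cC$ consist of the matrices
\[
\big[\mathrm{cum}(z_a,z_b,z_{c_3},\dots,z_{c_q})\big]_{a,b},\qquad 1\le c_3,\dots,c_q\le p .
\]
For $q=4$ this is the cumulant set behind JADE~\cite{jade}. It is of cumulant type, with $s=(c_4,\dots,c_q)$. So are sample cumulants, and weighted unions of several orders. By symmetry, $\off(\bP)$ lies between $2/q$ times and $1$ times the sum of all squared cross-cumulants of order $q$ between the groups. The problems above therefore ask for groups that are as independent as possible, whether or not the ISA model is true.

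\subsection{A Short Review and the Contribution}

The idea of computing components first and grouping them afterwards goes back to Cardoso~\cite{cardoso}. Its matrix form is the conjecture that a least squares joint diagonalizer solves the block problem up to a permutation~\cite{abed}. There are partial results when an exact decomposition exists~\cite{theis,szabo}. Cai and Li~\cite{caili} point to this lack of justification and work instead with the small singular values of $X\mapsto(C_iX-X^\T C_i)_i$; see also~\cite{maehara}. Their identification theorem allows general matrices and nonorthogonal diagonalizers. It needs uniqueness, and noise that is small in terms of the dimension and two moduli. Recent optimization methods for matrix and tensor block diagonalization~\cite{npdo1,npdo2} have convergence analyses, but we know of no bound on their output relative to the global optimum.

We solve the separation problem for every set of cumulant type, with an absolute constant (Theorems~\ref{thm:frame} and~\ref{thm:graph}). The first stage produces a tight frame in place of a basis, so we make no claim about the literal conjecture of~\cite{abed}. Graph algorithms and inequalities then transfer to \jbdp\ (Theorems~\ref{thm:sizes}--\ref{thm:cheeger}). For a single cut and $R=I$, a Cheeger inequality was already known from the theory of quantum expanders~\cite{hastings}. The higher-order inequality proved here is false for general matrix sets.

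Several ideas are borrowed. The exact case of Theorem~\ref{thm:frame} is the commutativity of Harrison's center of a form of degree at least three~\cite{harrison}. The quantitative proof uses the second moment computation of Kesten and Stigum~\cite{ks} on a binary tree. Trees of isometries, with averages measured at their leaves, were studied for particular qubit models by Fert\'e and Cao~\cite{ferte}. Lemma~\ref{lem:orth} adapts an orthogonalization argument of de la Salle~\cite{salle}. The new observation is that any symmetric tensor, iterated along such a tree, yields one frame that nearly diagonalizes all of its approximate central elements.

Section~\ref{sec:main} states the results, Section~\ref{sec:ex} gives examples showing their limits, and Section~\ref{sec:con} concludes. The proofs are in the appendix.

\head{Notation.} Projections are orthogonal, $[X,Y]=XY-YX$, and $\preceq$ is the semidefinite order. We write $a\lesssim b$ if $a\le Kb$ for an absolute constant $K$. For symmetric $X$, let
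\[
\cE(X)=\tfrac12\sum_i\|[C_i,X]\|_F^2=\|XR\|_F^2-\beta(X,X).
\]
In the notation of~\cite{caili}, this is $\frac12\|\mathbf L(\cC)\mathrm{vec}(X)\|^2$. Let $0=\lambda_1\le\lambda_2\le\dots\le2$ be the eigenvalues of $\cE(X)$ relative to $\|XR\|_F^2$ on symmetric matrices, and put $\lambda_k=\infty$ for $k>p(p+1)/2$. Let $\lambda_+$ be the least positive eigenvalue and $\kappa$ the condition number of $R$. \emph{Polynomial time} means polynomial in $p$, $m$ and $\log(2\kappa/\lambda_+)$. We use exact real arithmetic, including elementary functions and symmetric eigendecompositions, and treat the quoted graph algorithms as polynomial-time subroutines. The numbers $\kappa$ and $\lambda_+$ affect only the running time.

\section{Main Results}\label{sec:main}

Throughout this section, $\cC$ is an arbitrary set of cumulant type. We construct the frame, turn it into a graph, and then use the graph to find blocks.

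\subsection{Construction of the Frame}

A \emph{frame} is a finite family of nonzero vectors with $\sum_yu_yu_y^\T=I$. Zero vectors produced by a construction are discarded. For a frame and a symmetric $X$, write
\[
\mu_y=\|u_y\|^2,\qquad d_y=\|Ru_y\|^2,\qquad
\theta_X(y)=\frac{u_y^\T Xu_y}{\mu_y},\qquad r_y(X)=Xu_y-\theta_X(y)u_y .
\]
Thus $r_y(X)$ is the residual of $u_y$ as an eigenvector of $X$. For $b\in\mathbb Z$ and $t>0$, let $\chi_b(t)=\cos(\frac\pi2(\log_2t-b))$ if $|\log_2t-b|\le1$, and $\chi_b(t)=0$ otherwise. Then $\sum_b\chi_b^2=1$.

\begin{algo}[Pairwise power iteration]\label{alg}
Put $L=\lceil9\ln(2p\kappa/\lambda_+)\rceil$.
\begin{enumerate}
\item Split $\R^p$ orthogonally into minimal common invariant subspaces of the $C_i$, by repeatedly taking eigenspaces of nonscalar symmetric solutions of $\cE(X)=0$. Run Steps 2 and 3 in each subspace, using its dimension and the restrictions of $R$ and $T_s$. Take the union of the resulting frames.
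\item In an orthonormal eigenbasis $(e_a)$ of $R$, start from the frame $\{v_x\}$ formed by all $e_a/\sqrt p$ and all $(e_a\pm e_c)/\sqrt{2p}$, $a<c$.
\item Repeat $L$ times:
\begin{enumerate}
\item Replace $\{v_x\}$ by the family $v'_{xzs}=R^{-1}T_s(\cdot,v_x,v_z)$, over all $x,z,s$.
\item By Carath\'eodory's theorem for cones, rescale the vectors so that at most $\binom{p+3}4$ remain nonzero and $\sum_x(Rv_x)^{\otimes4}/\|Rv_x\|^2$ is unchanged.
\end{enumerate}
\item Replace each $v_x$ by the vectors $\chi_b(R)v_x$, $b\in\mathbb Z$.
\item Replace each resulting vector $u$ by $k=\lceil64p\|u\|^2\rceil$ copies of $u/\sqrt k$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:frame}
Algorithm~\ref{alg} runs in polynomial time and returns a frame $\{u_y\}_{y\in V}$ with $|V|=O(p^5)$ and $\mu_y\le1/(64p)$. For every symmetric matrix $X$,
\begin{equation}\label{eq:frame}
\sum_{y\in V}\Big(\|R\,r_y(X)\|^2+\frac{d_y}{\mu_y}\|r_y(X)\|^2\Big)\lesssim\cE(X).
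\end{equation}
\end{theorem}

\begin{remark}
For $R=I$, the theorem says that $\sum_y\|Xu_y-\theta_X(y)u_y\|^2\lesssim\sum_i\|[C_i,X]\|_F^2$. All symmetric matrices that nearly commute with $\cC$ thus share one system of approximate eigenvectors. The essential step is 3(a). It averages two estimates of $X$, which halves their individual error, while it shrinks the signal by a factor close to one. Steps 4 and 5 serve to preserve block sizes.
\end{remark}

\subsection{Reduction to a Graph}

Let $G$ be the graph on $V$, with loops, whose weights are
\[
w_{yz}=\sum_i(u_y^\T C_iu_z)^2 .
\]
For $S\subseteq V$, put $M_S=\sum_{y\in S}u_yu_y^\T$ and $\mu(S)=\sum_{y\in S}\mu_y=\tr M_S$. Vertex $y$ has degree $\sum_zw_{yz}=d_y$, and
\[
\vol_G(S):=\sum_{y\in S}d_y=\vol(M_S),\qquad
\cut_G(S):=\sum_{y\in S,\,z\notin S}w_{yz}=\cut(M_S).
\]
For $0\preceq X,Y\preceq I$, define the \emph{disagreement} $\Delta(X,Y)=\beta(X,I-Y)+\beta(I-X,Y)$. It is symmetric, and by Lemma~\ref{lem:delta} it controls cost, volume and distance:
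\begin{equation}\label{eq:delta}
\cut(X)\le\Delta(X,Y),\qquad|\vol(X)-\vol(Y)|\le\Delta(X,Y),\qquad\|(X-Y)R\|_F^2\le6\Delta(X,Y).
\end{equation}
The following theorem is the main result. The graph in it does not depend on $\tau_p$.

\begin{theorem}\label{thm:graph}
Let $\tau_p=(p_1,\dots,p_\ell)$ be any partition of $p$.

\smallskip\noindent{\bf (I)} For every $\tau_p$-decomposition $\bP$, there is a partition $S_1,\dots,S_\ell$ of $V$ with $|\mu(S_j)-p_j|\le\frac14$ for all $j$ and
\[
\sum_j\cut_G(S_j)\le\sum_j\Delta(P_j,M_{S_j})\lesssim\off(\bP).
\]
{\bf (II)} From every partition $S_1,\dots,S_\ell$ of $V$ with $|\mu(S_j)-p_j|\le\frac12$ for all $j$, one can compute in polynomial time a $\tau_p$-decomposition $\bP$ with
\[
\off(\bP)\le\sum_j\Delta(P_j,M_{S_j})\le12\sum_j\cut_G(S_j).
\]
\end{theorem}

\subsection{Finding the Block Diagonal Structure}

\subsubsection{The Case of Prescribed Sizes}

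\begin{theorem}\label{thm:sizes}
For every fixed $\ell$, there is a polynomial-time algorithm that, given $\cC$ and $\tau_p=(p_1,\dots,p_\ell)$, returns a $\tau_p$-decomposition with
\[
\off(\bP)\lesssim\log p\cdot\opt(\tau_p).
\]
The implied constant does not depend on $\ell$.
\end{theorem}

\begin{remark}
Suppose that $\cC$ differs by errors $E_i$ from a set that is $\tau_p$-block diagonal in some orthonormal basis. Then the output has residual $O(\log p)\sum_i\|E_i\|_F^2$. The errors may have any size, and the moduli of~\cite{caili} play no role.
\end{remark}

\subsubsection{The Blind Case}

The basic step of the method in~\cite{caili} splits a set into two blocks. The next theorem performs such a step with a guarantee against the best possible split.

\begin{theorem}\label{thm:split}
One can compute in polynomial time a projection $P\ne0,I$ with
\[
\frac{\cut(P)}{\min\{\vol(P),\vol(I-P)\}}\lesssim\sqrt{\log p}\;\phi_2(\cC).
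\]
\end{theorem}

The number of blocks can be read from the spectrum of $\cE$.

\begin{theorem}\label{thm:cheeger}
For $1\le\ell\le p$,
\[
\frac{\lambda_\ell}2\le\phi_\ell(\cC)\lesssim\min\Big\{\sqrt{\lambda_{4\ell}\log(2\ell)},\ \ell^3\sqrt{\lambda_\ell}\Big\}.
\]
\end{theorem}

\begin{remark}
The proof uses the graph inequalities of~\cite{lot}. A recent preprint~\cite{yli} proves $\phi_k(G)\lesssim\sqrt{\lambda_k(G)\log(k+1)}$ for all graphs. With that input, the same proof gives $\phi_\ell(\cC)\lesssim\frac{k}{k-\ell+1}\sqrt{\lambda_k\log(k+1)}$ for all $k\ge\ell$.
\end{remark}

\subsection{A Consequence for Entangled Games}

A symmetric tensor of order three can also be viewed as a state shared by three players. Then $\off(\bP)$ is the probability that two players who both measure $\bP$ disagree.

\begin{corollary}\label{cor:games}
Let $\psi\in(\mathbb C^p)^{\otimes3}$ be a permutation invariant unit vector. For each question $q$ in a finite set, let $\bP^q$ be a projective measurement on $\mathbb C^p$, and let $\varepsilon_q$ be the probability that two players measuring $\bP^q$ disagree. Then there is a classical two-player strategy with shared randomness whose answers to every pair $(q,q')$ are within total variation distance $O(\varepsilon_q+\varepsilon_{q'})$ of the quantum answers. The constant is absolute.
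\end{corollary}

Kempe et al.~\cite{kkmtv} introduced the third-player consistency test to protect arbitrary games against entanglement. Their rounding loses a power of the number of questions, and they proposed a conjecture on almost commuting projections as a route to constant gaps. Soundness against entangled provers was later obtained with an additional multilinearity test~\cite{iv}. Corollary~\ref{cor:games} shows that consistency alone suffices.

\section{Examples}\label{sec:ex}

\noindent{\bf Example 1} (every graph occurs).
Let $H$ be a loopless graph on $\{1,\dots,p\}$ with weights $h_{ac}$ and positive degrees $h_a$. Take the tensors $\sqrt{h_a}\,e_a^{\otimes3}$ and $\sqrt{h_{ac}}\,((e_a\pm e_c)/\sqrt2)^{\otimes3}$, $a<c$. Then $R^2=2\diag(h_a)$. For a projection $P$ with diagonal entries $t_a$,
\[
\cut(P)=\sum_ah_at_a(1-t_a)+\sum_{a<c}h_{ac}\Big(\tfrac12(t_a-t_c)^2+t_a(1-t_a)+t_c(1-t_c)-2P_{ac}^2\Big).
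\]
The coordinate projection of a set $S$ has cut $\frac12\cut_H(S)$ and volume $2\vol_H(S)$. Conversely, given $P$, take $S=\{a:t_a>\frac12\}$ and $\epsilon_a=|1_S(a)-t_a|$. Each of $P_{ac}^2$, $\epsilon_a^2$ and $\epsilon_a/2$ is at most $t_a(1-t_a)$. Hence
\[
\cut_H(S)\le3\sum_{a<c}h_{ac}(t_a-t_c)^2+3\sum_ah_a\epsilon_a^2\le6\cut(P),\qquad|\vol(P)-2\vol_H(S)|\le4\cut(P).
\]
So improving the order of the ratio in Theorem~\ref{thm:split} would improve it for graph conductance. If $H$ is a cycle, then $\phi_2(\cC)\gtrsim1/p$, while diagonal test matrices give $\lambda_2\lesssim1/p^2$. The square root in Theorem~\ref{thm:cheeger} is therefore needed.

\medskip\noindent{\bf Example 2} (the third symmetry is needed).
For $\cC=\{I_p\}$, every projection has zero cut. Theorem~\ref{thm:graph}(I) would force every projection to equal some $M_S$, which no finite frame allows. Next, let $\cC=\{I_8\otimes B_1,I_8\otimes B_2\}$, where the symmetric matrices $B_1,B_2$ generate $\R^{2\times2}$. The commutant is $\R^{8\times8}\otimes I_2$. Thus $\lambda_{36}=0$ but $\phi_9(\cC)>0$, and Theorem~\ref{thm:cheeger} fails. Both sets violate the nonequivalence condition (P2) of~\cite{caili}.

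\section{Conclusion}\label{sec:con}

For matrix sets of cumulant type, approximate orthogonal joint block diagonalization and graph partitioning are equivalent up to absolute constants. A two-stage method is therefore valid for all data, provided that its first stage may return a frame. The results do not cover arbitrary sets of covariance matrices. The running time is a polynomial of high degree, and we have neither analyzed rounding errors nor run numerical experiments. Finding a much smaller frame with the same property is a natural next step.

\begin{thebibliography}{99}\small
\bibitem{abed} K. Abed-Meraim and A. Belouchrani. Algorithms for joint block diagonalization. \emph{EUSIPCO}, 2004.
\bibitem{arv} S. Arora, S. Rao, and U. Vazirani. Expander flows, geometric embeddings and graph partitioning. \emph{J. ACM}, 56(2), 2009.
\bibitem{caili} Y. Cai and P. Li. Identification of matrix joint block diagonalization. arXiv:2011.01111, 2020.
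\bibitem{cardoso} J.-F. Cardoso. Multidimensional independent component analysis. \emph{ICASSP}, 1998.
\bibitem{jade} J.-F. Cardoso and A. Souloumiac. Blind beamforming for non-Gaussian signals. \emph{IEE Proc. F}, 140(6), 1993.
\bibitem{salle} M. de la Salle. Orthogonalization of positive operator valued measures. \emph{C. R. Math.}, 360, 2022.
\bibitem{ferte} B. Fert\'e and X. Cao. Quantum Darwinism-encoding transitions on expanding trees. arXiv:2312.04284, 2023.
\bibitem{harrison} D. K. Harrison. A Grothendieck ring of higher degree forms. \emph{J. Algebra}, 35, 1975.
\bibitem{hastings} M. B. Hastings. Random unitaries give quantum expanders. \emph{Phys. Rev. A}, 76, 2007.
\bibitem{iv} T. Ito and T. Vidick. A multi-prover interactive proof for NEXP sound against entangled provers. \emph{FOCS}, 2012.
\bibitem{kkmtv} J. Kempe, H. Kobayashi, K. Matsumoto, B. Toner, and T. Vidick. Entangled games are hard to approximate. arXiv:0704.2903; \emph{SIAM J. Comput.}, 40(3), 2011.
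\bibitem{ks} H. Kesten and B. P. Stigum. Additional limit theorems for indecomposable multidimensional Galton--Watson processes. \emph{Ann. Math. Statist.}, 37, 1966.
\bibitem{lot} J. R. Lee, S. Oveis Gharan, and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. \emph{J. ACM}, 61(6), 2014.
\bibitem{npdo1} R.-C. Li, D. Lu, L. Wang, and L.-H. Zhang. An NPDo approach for principal joint block diagonalization. arXiv:2601.06410, 2026.
\bibitem{npdo2} R.-C. Li, L. Wang, and M. Yang. An NPDo approach for tensor block-diagonalization. arXiv:2605.12932, 2026.
\bibitem{yli} Y. Li. A sharp higher-order Cheeger inequality. arXiv:2609.35369, 2026.
\bibitem{maehara} T. Maehara and K. Murota. Algorithm for error-controlled simultaneous block-diagonalization of matrices. \emph{SIAM J. Matrix Anal. Appl.}, 32(2), 2011.
\bibitem{mmg} M. McKague, M. Mosca, and N. Gisin. Simulating quantum systems using real Hilbert spaces. \emph{Phys. Rev. Lett.}, 102, 2009.
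\bibitem{racke} H. R\"acke. Optimal hierarchical decompositions for congestion minimization in networks. \emph{STOC}, 2008.
\bibitem{szabo} Z. Szab\'o, B. P\'oczos, and A. L\H{o}rincz. Separation theorem for independent subspace analysis and its consequences. \emph{Pattern Recognition}, 45(4), 2012.
\bibitem{theis} F. J. Theis. Towards a general independent subspace analysis. \emph{NIPS}, 2006.
\bibitem{ws} D. P. Williamson and D. B. Shmoys. \emph{The Design of Approximation Algorithms}. Cambridge University Press, 2011.
\end{thebibliography}

\newpage
\noindent{\bf\large Appendix}

\section{Preliminary}

We quote three results on graphs. For a weighted graph $G$ on $N$ vertices, let $\lambda_k(G)$ be the $k$th smallest eigenvalue of its normalized Laplacian. Let $\phi_k(G)$ be the minimum of $\max_j\cut_G(S_j)/\vol_G(S_j)$ over $k$ disjoint nonempty vertex sets.

\begin{lemma}\label{lem:quoted}
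{\bf (a)} {\rm(\cite{racke}; see \cite[Sections 15.2--15.3]{ws})} One can compute in polynomial time a probability distribution on polynomially many weighted trees $F$ on the vertex set of $G$ such that, for every $S$, each tree satisfies $\cut_G(S)\le\cut_F(S)$, and $\mathbb E\cut_F(S)\lesssim\log N\cdot\cut_G(S)$.

{\bf (b)} {\rm(\cite{arv})} One can compute in polynomial time a set $S$ whose conductance $\cut_G(S)/\min\{\vol_G(S),\vol_G(S^c)\}$ is $O(\sqrt{\log N})\,\phi_2(G)$.

{\bf (c)} {\rm(\cite{lot})} If $k\le N$, then $\phi_k(G)\lesssim k^2\sqrt{\lambda_k(G)}$. If $2\le k\le N/2$, then $\phi_k(G)\lesssim\sqrt{\lambda_{2k}(G)\log k}$.
\end{lemma}

Collect the entries $T_s(e_a,e_b,e_c)$ into a vector $\bt$, and let $X^{(k)}$ denote the action of $X$ on its $k$th index, $k=1,2,3$. By symmetry, for symmetric $X,Y$ and any $Z$ with $p$ columns,
\[
\beta(X,Y)=\langle\bt,X^{(k)}Y^{(l)}\bt\rangle\quad(k\ne l),\qquad\|Z^{(k)}\bt\|=\|ZR\|_F .
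\]
In particular, $\beta(X,Y)\ge0$ when $X,Y\succeq0$.

\begin{lemma}\label{lem:delta}
For $0\preceq X,Y\preceq I$, the inequalities \eqref{eq:delta} hold, and $\tr(R^2(X-X^2))\le\cut(X)$. If $X_j,Y_j\succeq0$, $\sum X_j\preceq I$ and $\sum Y_j\preceq I$, then $\Delta(\sum X_j,\sum Y_j)\le\sum\Delta(X_j,Y_j)$. In particular, $\cut$ is subadditive.
\end{lemma}

\begin{proof}
For $x,y\in[0,1]$, the number $g(x,y)=x+y-2xy$ is the probability that independent bits with means $x,y$ differ. Hence $g(x,z)\le g(x,y)+g(y,z)$. Applying this to the commuting matrices $X^{(1)},Y^{(2)},X^{(3)}$ gives $2\cut(X)=\Delta(X,X)\le2\Delta(X,Y)$. The second inequality follows from $\vol(X)-\vol(Y)=\beta(X,I-Y)-\beta(I-X,Y)$. Since $(x-y)^2\le g(x,y)$,
\[
\|(X-Y)R\|_F\le\|(X^{(1)}-X^{(2)})\bt\|+\|(X^{(2)}-Y^{(1)})\bt\|\le(\sqrt2+1)\sqrt{\Delta(X,Y)},
\]
which gives the third. Also, $\cut(X)=\tr(R^2(X-X^2))+\cE(X)$. Finally, $\beta(X_j,I-\sum_kY_k)\le\beta(X_j,I-Y_j)$, and likewise with $X$ and $Y$ exchanged. Summing over $j$ gives subadditivity.
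\end{proof}

For families $\bX,\bY$ of positive semidefinite matrices with $\sum X_j\preceq I$ and $\sum Y_j=I$, put
\[
\err(\bX,\bY)=\sum_j\beta(X_j,I-Y_j)=\sum_{j\ne k}\beta(X_j,Y_k).
\]
If $\sum X_j=I$, this equals $\frac12\sum_j\Delta(X_j,Y_j)$. The next lemma follows the construction in~\cite{salle}.

\begin{lemma}\label{lem:orth}
Let $X_j\succeq0$ sum to a projection $\Pi$, and put $\gamma=\sum_j\cut(X_j)$.

{\bf (a)} One can compute mutually orthogonal projections $P_j$, possibly zero, with sum $\Pi$, such that for every $\bY$ as above,
\[
\sqrt{\err(\bP,\bY)}\le\sqrt{\err(\bX,\bY)}+\sqrt\gamma .
\]

{\bf (b)} If nonnegative integers $p_j$ sum to $\rank\Pi$ and $\tr X_j\le p_j+\frac12$, one can also require $\rank P_j=p_j$, with $2\gamma$ in place of $\gamma$.
\end{lemma}

\begin{proof}
Let $z_{jk}$ be an orthonormal eigenbasis of $X_j$ in the range of $\Pi$, with eigenvalues $\xi_{jk}\in[0,1]$. Put $c_{jk}=\xi_{jk}\|Rz_{jk}\|^2$. By Lemma~\ref{lem:delta}, $\sum c_{jk}(1-\xi_{jk})\le\gamma$. We select $\rank\Pi$ pairs $(j,k)$ and let $\eta$ be the sum of the unselected $c_{jk}$.

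For (a), select the largest $c_{jk}$ overall. As $\sum\xi_{jk}=\rank\Pi$, their sum is at least $\sum c_{jk}\xi_{jk}$, so $\eta\le\gamma$. For (b), order $c_{j1}\ge c_{j2}\ge\cdots$ and select the first $p_j$ for each $j$. Since $\sum_k\xi_{jk}\le p_j+\frac12$,
\[
\sum_kc_{jk}(1-\xi_{jk})\ge\tfrac12c_{j,p_j+1}+\sum_{k>p_j+1}c_{jk},
\]
where absent terms are zero. Hence $\eta\le2\gamma$.

Let $Q_j$ project onto the span of the selected $z_{jk}$. The map $Wz=(Q_jX_j^{1/2}z)_j$ takes the range of $\Pi$ to the external direct sum of the ranges of the $Q_j$. These spaces have the same dimension, so $W=U|W|$ with $U$ an isometry onto. Extend both maps by zero on $\ker\Pi$. Let $E_j$ project onto the $j$th summand, and set $P_j=U^\T E_jU$. Consider the seminorm given by
\[
\nu(Z)^2=\sum_j\big\|(E_jZ)^{(1)}\big((I-Y_j)^{1/2}\big)^{(2)}\bt\big\|^2\le\|ZR\|_F^2 .
\]
Then $\nu(U)^2=\err(\bP,\bY)$. Also $\nu(W)^2\le\err(\bX,\bY)$, because $W^\T E_jW=Q_jX_j\preceq X_j$. As $0\preceq|W|\preceq\Pi$,
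\[
(U-W)^\T(U-W)=(\Pi-|W|)^2\preceq\Pi-W^\T W=\sum_jX_j(I-Q_j).
\]
Thus $\nu(U-W)^2\le\eta$, and the triangle inequality finishes the proof.
\end{proof}

To control blocks of very different volumes, we need a weighted version.

\begin{lemma}\label{lem:weighted}
Let $X_1,\dots,X_k\succeq0$ satisfy $\sum X_j\preceq I$, and let $\omega_j>0$. There are mutually orthogonal projections $P_j$, possibly zero, with
$\sum_j\omega_j\Delta(P_j,X_j)\lesssim\sum_j\omega_j\cut(X_j)$.
\end{lemma}

\begin{proof}
We first give an extension step. Suppose that $P_j$ has been chosen for $j\in J'$, and let $J$ be disjoint from $J'$. Put
\[
P=\sum_{J'}P_j,\qquad\Pi=I-P,\qquad e=\sum_{J'}\Delta(P_j,X_j),\qquad c=\sum_J\cut(X_j).
\]
By Lemma~\ref{lem:delta}, $\Delta(P,\sum_{J'}X_j)\le e$. Hence $\cut(P)\le e$ and $\beta(P,\sum_JX_j)\le e$. Define $Y_j=X_j$ for $j\in J$ and $Y_0=I-\sum_JX_j$. Then $\err(\bY,\bY)\le2c$. Every positive semidefinite family $\bZ$ indexed by $J\cup\{0\}$ with sum $\Pi$ has $I-Z_j=P+\sum_{l\ne j}Z_l$, and therefore
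\begin{equation}\label{eq:Z}
\sum_J\Delta(Z_j,X_j)\le2\err(\bZ,\bY)+e .
\end{equation}

Take $Z_j=\Pi Y_j\Pi$. The matrix $B=\sum_jY_j^{(1)}(I-Y_j)^{(2)}$ satisfies $0\preceq B\preceq I$ and commutes with $\Pi^{(3)}$. Since $\|(\Pi^{(1)}-\Pi^{(3)})\bt\|^2=2\cut(P)$,
\[
\err(\bZ,\bY)=\|B^{1/2}\Pi^{(1)}\bt\|^2\le2\|B^{1/2}\bt\|^2+4\cut(P)\le4(c+e).
\]
By \eqref{eq:delta} and \eqref{eq:Z}, $\sum_J\cut(Z_j)\le9(c+e)$. Moreover, $\cut(Z_0)=\cut(P+\sum_JZ_j)\le10(c+e)$. Lemma~\ref{lem:orth}(a) now gives projections with sum $\Pi$ whose error against $\bY$ is at most $(2+\sqrt{19})^2(c+e)\le41(c+e)$. Discard the one with index $0$. By \eqref{eq:Z}, the others satisfy
\begin{equation}\label{eq:step}
\sum_J\Delta(P_j,X_j)\le83(c+e).
\end{equation}

Let $\Lambda=167$. Apply this step to the classes $J_b=\{j:\Lambda^{-b-1}<\omega_j\le\Lambda^{-b}\}$ in increasing order of $b$. Let $e_b$ and $c_b$ be the sums of $\Delta(P_j,X_j)$ and $\cut(X_j)$ over $J_b$. By \eqref{eq:step}, $e_b\le83(c_b+\sum_{a<b}e_a)$, so
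\[
\sum_b\Lambda^{-b}e_b\le83\sum_b\Lambda^{-b}c_b+\frac{83}{\Lambda-1}\sum_b\Lambda^{-b}e_b .
\]
The last coefficient is $\frac12$, and the lemma follows with constant $166\Lambda$.
\end{proof}

\section{Proof}

\subsection{Proof of Theorem~\ref{thm:frame}}

On symmetric matrices, define
\[
\langle X,Y\rangle_R=\tr(RXRY),\qquad\Phi(X)=R^{-1}\Big(\sum_iC_iXC_i\Big)R^{-1}.
\]
Then $\langle X,\Phi Y\rangle_R=\beta(X,Y)$, so $\Phi$ is self-adjoint. It preserves $\preceq$ and fixes $I$, so its eigenvalues lie in $[-1,1]$. Since $\|XR\|_F^2-\|X\|_R^2=\frac12\|[R,X]\|_F^2$,
\begin{equation}\label{eq:energy}
\cE(X)=\tfrac12\|[R,X]\|_F^2+\langle X,(1-\Phi)X\rangle_R ,
\end{equation}
and both terms are nonnegative.

We claim that after Steps 1--3, the vectors $v_x$ form a frame, and every symmetric $X$ admits a real function $f$ with
\begin{equation}\label{eq:core}
\sum_x\|(X-f(x)I)Rv_x\|^2\le5\,\cE(X).
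\end{equation}

\head{Reduction to one exact block.}
Let $\Pi_k$ project onto the subspaces of Step 1. They commute with all $C_i$ and with $R$. By symmetry, $\Pi_k^{(1)}\bt=\Pi_k^{(2)}\bt=\Pi_k^{(3)}\bt$. Thus each $T_s$ is the direct sum of its restrictions. With $X_k=\Pi_kX\Pi_k$ and $X_{\rm o}=X-\sum X_k$, this gives
\[
\cE(X)=\sum_k\cE(X_k)+\|X_{\rm o}R\|_F^2 .
\]
The left side of \eqref{eq:core} splits in the same way, with the same last term. So it suffices to prove the claim in one block. We may then assume that $\cE$ vanishes only on scalar matrices. Subtracting the same constant from $X$ and $f$, we may also assume
\begin{equation}\label{eq:gap}
\lambda_+\|XR\|_F^2\le\cE(X).
\end{equation}

\head{The cost of representing a matrix.}
For a frame $\{v_x\}$, put $a_x=Rv_x$ and
\[
Mf=\sum_xf(x)v_xv_x^\T,\qquad\|f\|^2=\sum_x\|a_x\|^2f(x)^2,\qquad c(Z)=\min\{\|f\|^2:Mf=Z\},
\]
where $\min\emptyset=\infty$. The adjoint of $M$ is $(M^*X)(x)=a_x^\T Xa_x/\|a_x\|^2$. Least squares duality gives
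\begin{equation}\label{eq:dual}
c(Z)=\sup_X\Big\{2\langle X,Z\rangle_R-\sum_x\frac{(a_x^\T Xa_x)^2}{\|a_x\|^2}\Big\}.
\end{equation}
Hence $c$ depends only on the tensor $\sum_xa_x^{\otimes4}/\|a_x\|^2$. Contracting two indices of this tensor gives $\sum_xa_xa_x^\T=R^2$. Step 3(b) therefore preserves both $c$ and the frame property.

Let $c_k$ be the cost after $k$ rounds, and let $\sigma_a$ be the eigenvalues of $R$. For the frame of Step 2, the sum in \eqref{eq:dual} is at least
\[
\frac1p\sum_a\sigma_a^2X_{aa}^2+\frac1p\sum_{a<c}\frac{4\sigma_a^2\sigma_c^2}{\sigma_a^2+\sigma_c^2}X_{ac}^2\ge\frac{\|X\|_R^2}{p\kappa}.
\]
Thus $c_0(Z)\le p\kappa\|Z\|_R^2$.

\head{One round.}
Since $\{v_z\}$ is a frame, the vectors of Step 3(a) satisfy
\[
\sum_{z,s}v'_{xzs}{v'}^\T_{xzs}=\Phi(v_xv_x^\T),\qquad
\sum_{x,s}v'_{xzs}{v'}^\T_{xzs}=\Phi(v_zv_z^\T),\qquad
\sum_s\|Rv'_{xzs}\|^2=\beta(v_xv_x^\T,v_zv_z^\T).
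\]
The second and third identities use the full symmetry of $T_s$. Summing the first over $x$ shows that the new vectors form a frame. Suppose that $Mf=Z$, and set $f'(x,z,s)=\frac12(f(x)+f(z))$. By the first two identities, $f'$ represents $\Phi Z$ in the new frame. By the third, $\|f'\|^2=\frac12\|f\|^2+\frac12\beta(Z,Z)$. Therefore
\begin{equation}\label{eq:rec}
c_{k+1}(\Phi Z)\le\tfrac12c_k(Z)+\tfrac12\langle Z,\Phi Z\rangle_R .
\end{equation}

\head{Iteration.}
Let $Y$ lie in the spectral subspace of $\Phi$ for $[\frac34,1]$, and take inverses on this subspace. Iterating \eqref{eq:rec} from $Z=\Phi^{-L}Y$ gives
\[
c_L(Y)\le p\kappa\Big(\frac89\Big)^L\|Y\|_R^2+\sum_{k=1}^L2^{-k}\langle Y,\Phi^{1-2k}Y\rangle_R
\le\lambda_+\|Y\|_R^2+\big\langle Y,\Phi(2\Phi^2-1)^{-1}Y\big\rangle_R .
\]
Here we used the choice of $L$, and summed a geometric series of ratio at most $\frac89$.

Define $h(t)=2t-1/t$ on $[\frac34,1]$ and $h(t)=0$ on $[-1,\frac34)$. Then $0\le h\le1$. Also $1-h(t)\le4(1-t)$ on $[-1,1]$, because $1-h(t)=(1-t)(2+1/t)$ on $[\frac34,1]$. Take $Y=h(\Phi)X$. By the last display and \eqref{eq:gap}, there is an $f$ with $Mf=Y$ and
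\[
\|f\|^2\le\cE(X)+\langle X,h(\Phi)X\rangle_R .
\]
Consequently,
\begin{align*}
\sum_x\|(X-f(x)I)Rv_x\|^2&=\|XR\|_F^2-2\langle X,Y\rangle_R+\|f\|^2\\
&\le\tfrac12\|[R,X]\|_F^2+\langle X,(1-h(\Phi))X\rangle_R+\cE(X)\le5\,\cE(X),
\end{align*}
by \eqref{eq:energy}. This proves \eqref{eq:core}.

\head{Localization.}
Return to the whole space. The vectors $u_{xb}=\chi_b(R)v_x$ of Step 4 form a frame, and $d_{xb}/\mu_{xb}\le4^{b+1}$. Put $g_x=(X-f(x)I)v_x$. Since $Rg_x=(X-f(x)I)Rv_x+[R,X]v_x$, equations \eqref{eq:energy} and \eqref{eq:core} give $\sum_x\|Rg_x\|^2\le14\,\cE(X)$. Next put $R_b=(R^2+4^{b+1}I)^{1/2}$ and
\[
g_{xb}=(X-f(x)I)u_{xb}=[X,\chi_b(R)]v_x+\chi_b(R)g_x .
\]
If $\chi_b(t)\ne0$, then $4^{b+1}\le16t^2$. Hence $\sum_b\|R_b\chi_b(R)g_x\|^2\le17\|Rg_x\|^2$.

The curve $(\chi_b(t))_b$ consists of nonnegative unit vectors and has speed $\pi/2$ with respect to $\log_2t$. So, for $s,t>0$,
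\[
\sum_b(t^2+4^{b+1})(\chi_b(t)-\chi_b(s))^2\le17\max\{s,t\}^2\min\Big\{2,\frac{\pi^2}4\log_2^2\frac ts\Big\}\lesssim(t-s)^2 .
\]
For the last step, consider separately whether or not $t/s\in[\frac12,2]$. Applying this entrywise in an eigenbasis of $R$ gives $\sum_b\|R_b[X,\chi_b(R)]\|_F^2\lesssim\|[R,X]\|_F^2\le2\cE(X)$. Altogether,
\[
\sum_{x,b}\|R_bg_{xb}\|^2\lesssim\cE(X).
\]

For $y=(x,b)$ with $u_y\ne0$, the vector $r_y(X)$ is the component of $g_y$ orthogonal to $u_y$. Thus
\[
\|r_y(X)\|\le\|g_y\|,\qquad\|Rr_y(X)\|\le\|Rg_y\|+\sqrt{d_y/\mu_y}\,\|g_y\| .
\]
The $y$th term of \eqref{eq:frame} is therefore at most $3\|R_bg_y\|^2$, which proves \eqref{eq:frame}. Step 5 does not change its left side, and ensures $\mu_y\le1/(64p)$.

Finally, Step 3(b) is carried out by repeated Gaussian elimination and leaves $O(p^4)$ vectors. At most $2p$ of the matrices $\chi_b(R)$ are nonzero. Step 5 adds at most $64p^2$ vectors, since $\sum_y\mu_y=p$. The bounds on size and time follow. \qed

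\subsection{Proof of Theorem~\ref{thm:graph}}

{\bf (I)} Let $P$ be a projection, so that $\cE(P)=\cut(P)$. Write $\theta_y=\theta_P(y)\in[0,1]$ and $\alpha_y=\sum_i\|PC_iu_y\|^2$. Then
\begin{align*}
\Delta\Big(P,\sum_y\theta_yu_yu_y^\T\Big)&=\sum_y\big(\alpha_y(1-\theta_y)+(d_y-\alpha_y)\theta_y\big)\\
&=\sum_{y,i}\|(P-\theta_yI)C_iu_y\|^2+\sum_yd_y\theta_y(1-\theta_y).
\end{align*}
We have $(P-\theta_yI)C_iu_y=[P,C_i]u_y+C_ir_y(P)$ and $\theta_y(1-\theta_y)=\|r_y(P)\|^2/\mu_y$. By Theorem~\ref{thm:frame}, the display is at most $K\cut(P)$ for an absolute constant $K$.

Now place each $y$ independently in $S_j$ with probability $\theta_{P_j}(y)$. These probabilities sum to one. As $\Delta$ is affine in its second argument,
\[
\mathbb E\sum_j\Delta(P_j,M_{S_j})\le K\off(\bP).
\]
Moreover, $\mathbb E\mu(S_j)=\sum_yu_y^\T P_ju_y=p_j$ and $\sum_j\mathrm{Var}\,\mu(S_j)\le\sum_y\mu_y^2\le\frac1{64}$. By Chebyshev's inequality, all size conditions hold with probability at least $\frac34$. By Markov's inequality, the total disagreement is at most $2K\off(\bP)$ with probability at least $\frac12$. Some outcome has both properties. The bound on the cuts follows from \eqref{eq:delta}.

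\medskip\noindent{\bf (II)} Apply Lemma~\ref{lem:orth}(b) with $\Pi=I$ and $X_j=Y_j=M_{S_j}$. Here $\err(\bX,\bX)=\gamma=\sum_j\cut_G(S_j)$. Hence
\[
\sum_j\Delta(P_j,M_{S_j})=2\err(\bP,\bX)\le2(1+\sqrt2)^2\gamma\le12\gamma,
\]
and \eqref{eq:delta} gives the remaining inequality. \qed

\subsection{Proof of Theorem~\ref{thm:sizes}}

Let $N=|V|$. Round each $\mu_y$ down to a multiple $\mu'_y$ of $1/(8N)$. Call a partition of $V$ \emph{admissible} if $|\mu'(S_j)-p_j|\le\frac38$ for all $j$. By Theorem~\ref{thm:graph}(I), some admissible partition has $\sum_j\cut_G(S_j)\lesssim\opt(\tau_p)$.

For each tree $F$ of Lemma~\ref{lem:quoted}(a), minimize $\sum_j\cut_F(S_j)$ over admissible partitions by dynamic programming. The state of a subtree consists of the label of its root and the $\ell$ rounded masses, and children are merged one at a time. This takes $(Np)^{O(\ell)}$ operations. By the two inequalities of that lemma, the best partition found has cost $O(\log N)\opt(\tau_p)$ in $G$. It satisfies $|\mu(S_j)-p_j|\le\frac12$, so Theorem~\ref{thm:graph}(II) applies. Since $\log N\lesssim\log p$, the result follows. \qed

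\subsection{Proof of Theorem~\ref{thm:split}}

Call the ratio in the theorem the conductance of $P$. It is at most one. Its minimum is $\phi=\phi_2(\cC)$, because one of any two mutually orthogonal projections has at most half the total volume.

Let $P$ attain the minimum. Theorem~\ref{thm:graph}(I) gives a set $S$ with $\Delta(P,M_S)\le K\cut(P)$, where $K$ is absolute. If $K\phi\le\frac12$, then $S$ has conductance at most $2K\phi$ by \eqref{eq:delta}. Lemma~\ref{lem:quoted}(b) then finds a set $S'$ of conductance $\phi'\lesssim\sqrt{\log p}\,\phi$.

Let $P'$ project onto the positive eigenspace of $\sum_iC_i(2M_{S'}-I)C_i$. It minimizes the affine function $\Delta(Y,M_{S'})$ over $0\preceq Y\preceq I$. Comparing with $Y=M_{S'}$ gives $\Delta(P',M_{S'})\le2\cut_G(S')$. If $\phi'\le\frac14$, then by \eqref{eq:delta}, $P'\ne0,I$ and $P'$ has conductance at most $4\phi'$.

If either smallness condition fails, then $\sqrt{\log p}\,\phi\gtrsim1$ and any nontrivial projection suffices. The algorithm returns the better of $P'$ (when it is nontrivial) and $e_1e_1^\T$. \qed

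\subsection{Proof of Theorem~\ref{thm:cheeger}}

For the lower bound, let $P_1,\dots,P_\ell$ attain $\phi_\ell(\cC)$, and put $P_0=I-\sum P_j$ and $t_0=0$. For $X=\sum_jt_jP_j$,
\[
\cE(X)=\tfrac12\sum_{j\ne k}(t_j-t_k)^2\beta(P_j,P_k)\le2\sum_jt_j^2\cut(P_j)\le2\phi_\ell(\cC)\|XR\|_F^2 .
\]
The Courant--Fischer theorem gives $\lambda_\ell\le2\phi_\ell(\cC)$.

Next we pass from the spectrum of $\cE$ to that of $G$. Let $K$ be the constant in \eqref{eq:frame}. The identity
\[
(\theta_X(y)-\theta_X(z))\,u_y^\T C_iu_z=u_y^\T[X,C_i]u_z-r_y(X)^\T C_iu_z+u_y^\T C_ir_z(X)
\]
gives $\frac12\sum_{y,z}w_{yz}(\theta_X(y)-\theta_X(z))^2\le3(1+K)\cE(X)$. From $\theta_X(y)Ru_y=RXu_y-Rr_y(X)$, we also get
\[
\Big(\sum_yd_y\theta_X(y)^2\Big)^{1/2}\ge\|XR\|_F-\sqrt{K\cE(X)} .
\]
Suppose that $\lambda_k\le1/(4K)$. On the span of the first $k$ eigenvectors, the right side is at least $\frac12\|XR\|_F$, so the linear map $X\mapsto\theta_X$ is injective there. Hence
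\begin{equation}\label{eq:eig}
k\le|V|\quad\text{and}\quad\lambda_k(G)\le12(1+K)\lambda_k\qquad\text{whenever }\lambda_k\le\frac1{4K}.
\end{equation}

Finally we pass from vertex sets to subspaces. Let $\ell\le k\le|V|$, and let $S_1,\dots,S_k$ attain $\phi_k(G)$. Apply Lemma~\ref{lem:weighted} with $X_j=M_{S_j}$ and $\omega_j=1/\vol_G(S_j)$. The numbers $\eta_j=\Delta(P_j,M_{S_j})/\vol_G(S_j)$ satisfy $\sum_j\eta_j\lesssim k\phi_k(G)$. So the $\ell$th smallest of them, $\eta$, satisfies $\eta\lesssim k\phi_k(G)/(k-\ell+1)$. If $\eta\le\frac12$, then by \eqref{eq:delta} the corresponding $\ell$ projections are nonzero and have $\cut(P_j)/\vol(P_j)\le2\eta$. If $\eta>\frac12$, then $\phi_\ell(\cC)\le1<2\eta$. In both cases,
\begin{equation}\label{eq:back}
\phi_\ell(\cC)\lesssim\frac{k}{k-\ell+1}\,\phi_k(G).
\end{equation}
Use \eqref{eq:back} with $k=2\ell$ and with $k=\ell$, and combine it with Lemma~\ref{lem:quoted}(c) and \eqref{eq:eig}. This gives each upper bound when its eigenvalue is at most $1/(4K)$. Otherwise that bound follows from $\phi_\ell(\cC)\le1$. \qed

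\subsection{Proof of Corollary~\ref{cor:games}}

As in~\cite{mmg}, let $\zeta=(1,\sqrt{-1})^\T/\sqrt2$. Replace $\psi$ by $(\psi\otimes\zeta^{\otimes3}+\bar\psi\otimes\bar\zeta^{\otimes3})/\sqrt2$, and each projection $P$ by $P\otimes\zeta\zeta^*+\bar P\otimes\bar\zeta\bar\zeta^*$. Everything is now real, the state is still symmetric, and the statistics are unchanged. Regard the state as a trilinear form. To make $R$ nonsingular, append the forms $\delta e_a^{\otimes3}$ and normalize so that $\|\bt\|=1$. We may let $\delta\to0$ at the end, since classical correlations form a compact set.

The quantum answers to $(q,q')$ have distribution $\beta(P^q_a,P^{q'}_b)$, and $\off(\bP^q)=\varepsilon_q$. Apply Theorem~\ref{thm:graph}(I) to the nonzero projections in $\bP^q$. It gives a labeling of $V$ by answers, with classes $S^q_a$, such that the family $\mathbf M^q=(M_{S_a^q})_a$ satisfies $\err(\bP^q,\mathbf M^q)\lesssim\varepsilon_q$. The classical players share a pair $(y,z)$ drawn with probability $w_{yz}$. They answer with the $q$-label of $y$ and the $q'$-label of $z$. Their answers have distribution $\beta(M_{S_a^q},M_{S_b^{q'}})$.

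For positive semidefinite families $\bX,\bY,\bZ$, each summing to $I$, the numbers $\langle\bt,X_a^{(1)}Y_c^{(2)}Z_b^{(3)}\bt\rangle$ form a probability distribution. It couples the distributions $\beta(X_a,Z_b)$ and $\beta(Y_c,Z_b)$, and $a\ne c$ has probability $\err(\bX,\bY)$. Use this coupling once for each player. The total variation distance is then at most $\err(\bP^q,\mathbf M^q)+\err(\bP^{q'},\mathbf M^{q'})\lesssim\varepsilon_q+\varepsilon_{q'}$. \qed

\end{document}
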